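# Lagrangian Bounds with a Constant Gap for the Combinatorial Integral Approximation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *combinatorial integral approximation problem* (CIAP) asks for a binary control whose integrals stay close to those of a relaxed control. Jung, Reinelt and Sager evaluated its Lagrangian relaxation, without switching limits, in two cases: one control with arbitrary fixings, and several controls fixed forward in time. We give one formula for any number of controls and arbitrary fixings.

With switching limits, this relaxation can be arbitrarily weak. Our main result is a stronger Lagrangian bound, computable in polynomial time, whose gap is an absolute constant at every feasible node of the forward branching tree on an equidistant grid. The factor is 15 for a limit on the total number of switches, and 71 if there are also limits for the individual controls. On arbitrary grids, an additive term of order (number of controls) × (mesh size) appears. The proof constructs, in polynomial time, a control that attains the estimate and obeys all limits exactly. If the number of controls is part of the input, no factor below 2 is achievable in polynomial time unless P = NP.

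**Keywords:** optimal control, integer programming, Lagrangian relaxation, switching constraints, approximation algorithms

## 1 Introduction

Mixed-integer optimal control problems are often solved in two stages. A relaxed control problem is solved first, and its solution is then approximated by a binary control. The second stage is the CIAP of Sager, Jung and Kirches [14]. It can incorporate combinatorial requirements, most prominently limits on the number of switches.

Jung, Reinelt and Sager [11] analyzed a branch and bound method for the CIAP through Lagrangian relaxation. Their Proposition 4 gives the bound for one control with arbitrary fixings. Their Proposition 6 gives it for several controls fixed on an initial part of the horizon. Both exclude switching limits. For such limits, they prove polynomial size of the tree when the numbers of controls and switches are constant, and they leave a closer study open.

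Several approaches have appeared since. Sager and Zeile [15] give a heuristic that is optimal in special situations, together with worst-case error bounds over all relaxed controls. Bestehorn, Hansknecht, Kirches and Manns [2] treat switching costs by shortest paths, with a runtime estimate that is exponential in the number of controls; compare [3]. Bestehorn and Kirches [4] solve the equidistant problem without switching limits by matchings, and they prove hardness for sequence dependent switching costs. Buchheim and Hügging [6] and Buchheim [5] describe the convex hull of the binary controls with bounded variation. To our knowledge, no polynomial-time bound or algorithm was known to come within a constant factor of the optimum for arbitrarily many controls and switches.

We extend the results of [11] in three steps.

- Theorem 1 evaluates their relaxation, without switching limits, for any number of controls and arbitrary fixings.
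- Theorem 5, the main result, includes switching limits. At forward nodes on equidistant grids, a strengthened Lagrangian bound is within a constant factor of the optimum.
- Theorem 9 shows that, unless P = NP, the factor cannot be reduced below 2.

We use several known ideas. The proof of Theorem 1 extends the phase decomposition of [11] by level sets, and the formula is a cut condition of the kind in Hoffman's circulation theorem [9]. Discarding choices that are incompatible with a target value is the parametric pruning of Lenstra, Shmoys and Tardos [13]. Rounding partial sums by total unimodularity is classical; see Knuth [12] and, for the CIAP, [4]. For nonuniform grids we use the floating variable argument of Bárány and Grinberg [1]. The new ingredient is a rearrangement of the fractional solution after which the number of switches has a linear upper bound that loses nothing against the relaxation.

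Section 2 fixes the notation. Section 3 analyzes the two relaxations, Section 4 proves the hardness result, and Section 5 concludes.

## 2 Problem formulation

### 2.1 Combinatorial integral approximation

There are $m\ge2$ binary controls, also called *modes*, and a grid $0=t_0<\dots<t_n$. Put $\Delta_j=t_j-t_{j-1}$, $\Delta=\max_j\Delta_j$ and $[m]=\{1,\dots,m\}$. The relaxed control $q\in[0,1]^{m\times n}$ has column sums 1. A *control* is an array $p\in\{0,1\}^{m\times n}$ with column sums 1, which is the SOS1 constraint. All data are rational.

We identify arrays with step functions and write

$$\|x\|=\max_{k,t}\Big|\int_0^t x_k\Big|.$$

For step functions on the grid, the maximum is attained at a grid point. Let $s(y)$ denote the number of jumps of a binary function $y$. The CIAP minimizes $\|p-q\|$ over all controls with

$$s(p_k)\le\sigma_k\quad(k\in[m]),\qquad \tfrac12\sum_k s(p_k)\le\sigma. \tag{1}$$

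These are the *individual limits* and the *total limit*, that is, constraints (9) and (18) of [11]. An absent limit is set to $n$.

### 2.2 Nodes and their Lagrangian bound

A *node* is given by nonempty sets $A_j\subseteq[m]$ of modes allowed on the intervals $j$. It is a *forward node* if, for some $d\ge0$, we have $|A_j|=1$ for $j\le d$ and $A_j=[m]$ for $j>d$. The algorithm of [11] generates only forward nodes.

Let $\Omega$ be the set of controls allowed by the node, without regard to (1). Let $\mathrm{OPT}$ be the minimum of $\|p-q\|$ over those $p\in\Omega$ that satisfy (1).

Let $\Lambda$ consist of all $\lambda,\mu\ge0$ with $\sum_{k,i}(\lambda_{ki}+\mu_{ki})=1$. The bound of [11] is

$$z_{LR}=\max_{(\lambda,\mu)\in\Lambda}\ \min_{p\in\Omega}\ \sum_{k,i}(\lambda_{ki}-\mu_{ki})\int_0^{t_i}(p_k-q_k)=\min_{x\in\operatorname{conv}\Omega}\|x-q\|. \tag{2}$$

The second equality is linear programming duality; compare [8].

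## 3 Analysis of Lagrangian bounds for the CIAP

### 3.1 Multiple controls with arbitrary branching constraints

Consider sequences $S=(S_1,\dots,S_{n+1})$ of subsets of $[m]$ with $S_{n+1}\in\{\emptyset,[m]\}$. Define their value and cost by

$$V(S)=\sum_{j=1}^n\Delta_j\Big(\mathbf 1[A_j\subseteq S_j]-\sum_{k\in S_j}q_{kj}\Big),\qquad C(S)=\sum_{j=1}^n|S_j\mathbin{\triangle}S_{j+1}|.$$

**Theorem 1.** *At every node and on every grid,*

$$z_{LR}=\max_{S:\,C(S)>0}\frac{V(S)}{C(S)}.$$

*There are optimal multipliers whose nonzero entries are all equal.*

*Proof.* Denote the maximum by $\rho$. The sequence $([m],\dots,[m],\emptyset)$ shows that $\rho\ge0$. Sequences of cost zero have value zero, so $V\le\rho C$ for all sequences.

Given multipliers, put $c_{kj}=\sum_{i\ge j}(\lambda_{ki}-\mu_{ki})$ and $c_{k,n+1}=0$. The inner minimum in (2) is

$$\ell(c)=\sum_j\Delta_j\Big(\min_{k\in A_j}c_{kj}-\sum_kq_{kj}c_{kj}\Big).$$

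Let $S^u_j=\{k:c_{kj}>u\}$ and $B>\max|c_{kj}|$. For every nonempty $A\subseteq[m]$,

$$\min_{k\in A}c_{kj}=-B+\int_{-B}^B\mathbf 1[A\subseteq S_j^u]\,du.$$

Since the columns of $q$ sum to 1, we obtain

$$\ell(c)=\int_{-B}^BV(S^u)\,du,\qquad \int_{-B}^BC(S^u)\,du=\sum_{k,j}|c_{kj}-c_{k,j+1}|\le1. \tag{3}$$

Hence $z_{LR}\le\rho$.

Conversely, take a maximizing $S$ and set $c_{kj}=(\mathbf 1[k\in S_j]-\mathbf 1[k\in S_{n+1}])/C(S)$. Let $\lambda_{kj}$ and $\mu_{kj}$ be the positive and negative parts of $c_{kj}-c_{k,j+1}$. Exactly $C(S)$ multipliers are nonzero, each equals $1/C(S)$, and $\ell(c)=\rho$. □

The one-dimensional case of [11] corresponds to $m=2$. Here only maximal stretches with $S_j=\{1\}$ or $S_j=\{2\}$ contribute to $V$, and each of their ends costs one unit, except at time 0. Thus a single stretch is optimal whenever $z_{LR}>0$. This yields the four terms of [11, Proposition 4] and at most two nonzero multipliers. The situation changes with three modes.

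**Proposition 2.** *For $m=3$ there are nodes with arbitrarily large $n$ at which every optimal solution of the maximization in (2) has at least $n/2$ nonzero multipliers.*

*Proof.* Let $N$ be odd, and let $T_1,\dots,T_N$ run periodically through $\{1\},\{1,2\},\{2\},\{2,3\},\{3\},\{3,1\}$. Call an interval free if it allows all modes.

Begin with a free interval of length 3 on which $q$ is uniform. For $r=1,\dots,N$, append a *gain* interval of length 1 with allowed set $T_r$. For odd $r$, put a free *guard* interval of length 2 directly before and after it. On the gain and guard intervals of index $r$, let $q$ be uniform on $[3]\setminus T_r$. Then $n=2N+2$.

Take $S_j=T_r$ on the intervals of index $r$, and $S_1=S_{n+1}=\emptyset$. This shows $z_{LR}\ge N/(N+1)$.

Now let $S$ be arbitrary, and consider a maximal stretch on which it equals a nonempty proper subset $T$. A gain interval contributes at most 1, and its contribution is positive only if $T_r\subseteq T$. A guard contributes $-|T\setminus T_r|$. Any two gain intervals with positive contributions are separated by a guard with $T_r\ne T$. So the stretch has value at most 1, and at most 0 if it contains the initial interval.

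Every stretch not containing the initial interval begins with a change of $S$, and the last stretch also ends with one. Therefore $V(S)\le C(S)-1$ whenever $C(S)>0$. If at most $N$ multipliers are nonzero, then $C(S^u)\le N$ for all $u$, and (3) gives $\ell(c)\le1-1/N<N/(N+1)$. □

### 3.2 Switching limits and the pruned relaxation

Imposing (1) in the inner problem of (2) does not give a bounded gap. Take the root node with $m=2$ and $q\equiv(\frac12,\frac12)$. Since $q$ is the average of two constant controls, the bound is 0. However, a control with at most $\sigma$ switches is constant on an interval of length $t_n/(\sigma+1)$, so $\mathrm{OPT}\ge t_n/(4\sigma+4)$.

We therefore retain one consequence of the approximation constraints in the inner problem. It is the inequality behind the factor $\frac12$ in [11, Proposition 4].

**Definition 3.** For $\eta\ge0$, let $Y_k(\eta)$ be the set of $k$-th rows $y$ of controls in $\Omega$ that satisfy $s(y)\le\sigma_k$ and

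$$\Big|\int_I(y-q_k)\Big|\le2\eta\quad\text{on every interval $I$ on which $y$ is constant.} \tag{4}$$

Let $\varphi(\eta)$ be the supremum, over $(\lambda,\mu)\in\Lambda$, $\pi\in\mathbb R^n$ and $\nu\ge0$, of

$$\sum_k\min_{y\in Y_k(\eta)}\Big\{\sum_i(\lambda_{ki}-\mu_{ki})\int_0^{t_i}(y-q_k)+\pi^Ty+\nu s(y)\Big\}-\sum_j\pi_j-2\nu\sigma,$$

where $\min\emptyset=\infty$. If the node fixes the first and the last interval, its *pruned Lagrangian bound* is

$$z_{PL}=\min_{\eta\ge0}\max\{\eta,\varphi(\eta)\}.$$

For any other node, $z_{PL}$ is the minimum over the at most $m^2$ ways to fix these two intervals.

By duality, $\varphi(\eta)$ is the minimum of $\|x-q\|$ over random elements $y_k\in Y_k(\eta)$ with

$$x_k=\mathbb E\,y_k,\qquad \sum_kx_k=1,\qquad \sum_k\mathbb E\,s(y_k)\le2\sigma. \tag{5}$$

**Lemma 4.** *We have $z_{LR}\le z_{PL}\le\mathrm{OPT}$, and $z_{PL}$ is computable in polynomial time. If it is finite, one can also compute fixings of the first and last interval and distributions on the sets $Y_k(z_{PL})$ that have polynomial support and satisfy (5) and $\|x-q\|\le z_{PL}$.*

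*Proof.* Every $x$ in (5) lies in $\operatorname{conv}\Omega$, which gives the first inequality. If $p$ is feasible and $\eta=\|p-q\|$, then $p_k\in Y_k(\eta)$ for all $k$. Thus $\varphi(\eta)\le\eta$ for the end fixings of $p$, which gives the second.

The sets $Y_k(\eta)$ grow with $\eta$. They change only at the $O(mn^2)$ values $\frac12\int_Iq_k$ and $\frac12\int_I(1-q_k)$, where $I$ has its ends on the grid. It suffices to examine these values and 0.

For fixed $\eta$, the elements of $Y_k(\eta)$ are the source–sink paths of an acyclic network of polynomial size. A vertex records a grid point, the next binary value and the number of switches so far. An arc represents a maximal constant stretch that satisfies (4) and the fixings. Distributions give unit flows, and (5) is linear in these flows. Hence $\varphi(\eta)$ is the value of a linear program of polynomial size. Path decomposition yields the distributions. □

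**Theorem 5.** *Consider a feasible forward node. Let $\kappa=15$ if only the total limit is present, and $\kappa=71$ otherwise. In time polynomial in the input size, one can compute $p\in\Omega$ that satisfies (1) and, on an equidistant grid,*

$$z_{PL}\le\mathrm{OPT}\le\|p-q\|\le\kappa\,z_{PL}.$$

*On an arbitrary grid, the same holds with the right-hand side $\kappa\,z_{PL}+(m+3)\Delta$.*

The proof occupies the next two subsections. We first locate zones in which every realization of $y_k$ must be active. We then sort the mass of $x$ so that each zone can be served by one activation. The remaining activations are bounded by a linear function, which we preserve when rounding on a coarser grid.

### 3.3 Structure of the fractional solution

Take the distributions of Lemma 4, and put $z=z_{PL}$ and $D=2z$. The first $d\ge1$ intervals and the last interval are now fixed. Let $k_-$ and $k_+$ be the modes on intervals $d$ and $n$.

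A *sample* of mode $k$ is a value of $y_k$ with positive probability. Its *runs* and *gaps* are the closures of the maximal intervals on which it equals 1 and 0, respectively. A *$k$-run* is a run of any sample of mode $k$. We write $r(y)$ for the number of runs of $y$.

If $x$ is binary, then $p=x$ proves Theorem 5. Otherwise two modes $k\ne l$ have positive weight on some interval $j$. By (4),

$$\Delta_j\le\Delta_j(1-q_{kj})+\Delta_j(1-q_{lj})\le2D.$$

So we may assume $D>0$, and $\Delta\le2D$ if the grid is equidistant.

Let $L=\Delta\lfloor4D/\Delta\rfloor$ on an equidistant grid and $L=4D$ otherwise. Let $\gamma=1$ if only the total limit is present and $\gamma=2$ otherwise. Define

$$\theta=\max\{\gamma L,\Delta\}.$$

Then $2D\le\theta\le4\gamma D+\Delta$. On an equidistant grid, $\theta$ is a multiple of $\Delta$ and $\theta\le4\gamma D$.

We pad the horizon as follows. Replace $[0,t_d]$ by $[t_d-3\theta,t_d]$. After $t_n$, append an interval with length in $[3\theta,4\theta)$ such that the total length is a multiple of $\theta$. Set $q_k$ and all samples of mode $k$ equal to $\mathbf 1[k=k_-]$ on the left padding and to $\mathbf 1[k=k_+]$ on the right padding. This preserves (4).

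Until the last step of the proof, all notions refer to the padded horizon. Put $N_k=\mathbb E\,r(y_k)$. Every run or gap of length at most $4D$ has length at most $L$.

Call an interval $G$ *$k$-poor* if $\int_Gq_k\le D$. By (4), this holds for every subinterval of a gap of a sample of mode $k$, and for every subinterval of an $l$-run with $l\ne k$. Since $\int_I(1-q_k)\le D$ for each $k$-run $I$,

$$\text{a $k$-poor interval covered by $b$ $k$-runs has length at most }(b+1)D. \tag{6}$$

A run is *long* if its length exceeds $4D$, and *short* otherwise. Form the union of the long $k$-runs. Whenever a $k$-run meets two consecutive components of this union, fill in the space between them. The components of the resulting set are the *zones* of mode $k$. Each zone begins and ends with a long run, and each $k$-run meets at most one zone of mode $k$.

Let $a_k$ be the number of zones of mode $k$. A $k$-run *belongs* to the zone of mode $k$ that it meets. If it meets none, it is *stray*, and in particular short. The *core* of a zone $[\alpha,\beta]$ is the nonempty interval $[\alpha+2D,\beta-2D]$.

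**Lemma 6.**

(a) *A $k$-poor subinterval of a zone of mode $k$ has length at most $4D$.*

(b) *No zone contains another, so the zones of all modes are ordered from left to right. Their cores are disjoint and have the same order.*

(c) *Let $H$ precede $H'$. If $t$ lies in a run belonging to $H$ and $t'$ lies in a run belonging to $H'$, then $t-t'\le4D$.*

*Proof.* (a) Let $G$ be such an interval, which we may take closed. By (6), it contains no long $k$-run. Thus every long $k$-run meeting $G$ contains an endpoint of $G$, and at most two of them cover the part of $G$ that lies in long $k$-runs. The rest of $G$ lies in one filled space, which is covered by a single $k$-run. Apply (6) with $b=3$.

(b) Zones of the same mode are disjoint. By (a), a zone contains no long run of another mode. Hence zones are not nested.

Let $H=[\alpha,\beta]$ precede $H'=[\alpha',\beta']$, with modes $k\ne l$. Choose a long $k$-run $R=[\rho,\beta]$ and a long $l$-run $R'=[\alpha',\rho']$. Since $R\not\subseteq H'$ and $R'\not\subseteq H$, we have $\rho<\alpha'$ and $\beta<\rho'$. Therefore $H\cap H'\subseteq R\cap R'$, and (6) gives $\beta-\alpha'\le2D$. This proves the claim about the cores.

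(c) Let $I\ni t$ and $I'\ni t'$ be the two runs, and assume $t'<t$. If the modes agree, then $\beta<t'<t<\alpha'$. The run $I$ then contains $[t',t]$, and it is short because it leaves $H$.

If the modes differ, use $R$ and $R'$ from (b). The union $R\cup I$ covers $[\rho,\max\{t,\beta\}]$, and $R'\cup I'$ covers $[\min\{t',\alpha'\},\rho']$. If $t'\le\rho$, the long $l$-poor interval $R$ would be covered by two $l$-runs, contrary to (6). So $t'>\rho$, and symmetrically $t<\rho'$. Thus $[t',t]$ is covered by two $k$-runs and also by two $l$-runs. Consequently

$$t-t'\le\int_{t'}^t(1-q_k)+\int_{t'}^t(1-q_l)\le4D.\qquad\square$$

**Lemma 7.** *Let $y$ be a sample of mode $k$. The total length of its stray runs, plus the measure of its zeros in the cores of mode $k$, is at most $L\,(r(y)-a_k)$.*

*Proof.* Let $H=[\alpha,\beta]$ be a zone of mode $k$. By (6), $y$ cannot vanish on a subinterval of length greater than $2D$ of a long $k$-run. Hence a run of $y$ meets $[\alpha,\alpha+2D]$, and a run of $y$ meets $[\beta-2D,\beta]$.

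Let $r_H\ge1$ be the number of runs of $y$ that meet $H$. The zeros of $y$ in the core lie in the $r_H-1$ gaps between these runs. These gaps lie in $H$, so each has length at most $L$ by Lemma 6(a). There are $r(y)-\sum_Hr_H$ stray runs, each of length at most $L$. Adding these estimates proves the lemma. □

### 3.4 Rounding within the switching limits

A set family is *laminar* if any two of its members are nested or disjoint. The incidence matrix of a union of two laminar families is totally unimodular [16, Theorem 41.11]. Minimizing over the corresponding integral polytope gives the following standard fact.

**Lemma 8.** *Let $w$ be a rational vector, let $g$ be a rational affine function, and let two laminar families of coordinate sets be given. In polynomial time one can find an integer vector $u$ with $g(u)\le g(w)$ such that every coordinate of $u$, and its sum over every set in the families, is the floor or the ceiling of the corresponding quantity for $w$.*

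*Proof of Theorem 5.*

**Step 1: Sorting.** Introduce one *type* for each zone $H$ and one stray type $k^\circ$ for each mode $k$. If $H$ has mode $k$, let $x_H(t)$ be the probability that $t$ lies in a run of $y_k$ belonging to $H$. Define $x_{k^\circ}(t)$ in the same way for stray runs. Almost everywhere, the densities of the types of mode $k$ sum to $x_k$, and all densities sum to 1.

A *particle* is a pair $(\tau,t)$ with $x_\tau(t)>0$. We measure sets of particles with the density $x_\tau(t)$. The *key* of a stray particle is $t$. The key of $(H,t)$ is the point of the core of $H$ nearest to $t$. A run belonging to $H$ extends at most $4D$ beyond $H$, so key and time differ by at most $6D$.

Sort the particles by key, breaking ties by time and then by type. We claim that

$$(\tau,t)\text{ precedes }(\tau',t')\quad\Longrightarrow\quad t-t'\le6D. \tag{7}$$

If one particle is stray, this follows from the bound on the keys. If both have the same zone type, then $t\le t'$. For different zones, it follows from Lemma 6(b) and (c).

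Divide the horizon into *cells* of length $\theta$, and divide the sorted particles into consecutive *batches* of mass $\theta$. Let $\theta w_{i\tau}$ be the mass of type $\tau$ in batch $i$. Then $\sum_\tau w_{i\tau}=1$.

Let $\xi_i$ be the right end of cell $i$. The first $i$ batches have the same mass as the particles with $t\le\xi_i$. Hence the two differences of these sets have a common mass $e$. If $e>0$, then (7) places all times in these two differences in an interval of length $6D$. Thus $2e\le6D$, and

$$\Big|\theta\sum_{i'\le i}\ \sum_{\tau\text{ of mode }k}w_{i'\tau}-\int_{t_d-3\theta}^{\xi_i}x_k\Big|\le3D. \tag{8}$$

Up to a null set, the particles over the left padding have the type of the first zone, and their keys are at most $t_d$. They therefore precede all other particles. So the first three batches consist only of this type, which has mode $k_-$. Symmetrically, the last batch consists only of the type of the last zone, which has mode $k_+$.

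**Step 2: A linear bound on the number of runs.** Call $i$ *inner* for $H$ if $w_{i'H}>0$ and $w_{i''H}>0$ for some $i'<i<i''$. All keys in batch $i$ then lie in the core of $H$. Hence $i$ is inner for no other zone. Moreover, every particle of batch $i$ that is not of type $H$ is stray, has its time in the core of $H$, and has a mode different from that of $H$.

Define the affine functions

$$f_k(u)=\sum_iu_{ik^\circ},\qquad h_k(u)=\sum_{H\text{ of mode }k}\ \sum_{i\text{ inner for }H}(1-u_{iH}),\qquad g_k=f_k+h_k.$$

The number $\theta f_k(w)$ is the expected total length of the stray runs of $y_k$. The number $\theta h_k(w)$ is at most the integral of $1-x_k$ over the cores of mode $k$. Taking expectations in Lemma 7 and using $\theta\ge\gamma L$ gives

$$0\le g_k(w)\le(N_k-a_k)/\gamma. \tag{9}$$

Let a binary array $u$ assign one type to each cell. Suppose that type $H$ is assigned to cell $i$ only if $w_{iH}>0$ or $i$ is inner for $H$. Let $p$ use, on each cell, the mode of its type. Then

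$$r(p_k)\le a_k+g_k(u). \tag{10}$$

Indeed, a run of $p_k$ starts with a cell of type $k^\circ$, with the first cell of some zone type $H$, or with a later cell of type $H$. In the last case, the preceding cell is inner for $H$ and has another type, so it is counted by $h_k(u)$.

**Step 3a: Only the total limit.** Apply Lemma 8 to $w$ with objective $\sum_kg_k$. The first family consists of the rows $\{(i,\tau):\tau\text{ arbitrary}\}$. The second consists, for all $k$ and $i$, of the sets $\{(i',\tau):i'\le i,\ \tau\text{ of mode }k\}$.

The resulting $u$ assigns one type to each cell and vanishes wherever $w$ does. By (9) and (10),

$$\sum_kr(p_k)\le\sum_kN_k. \tag{11}$$

For each mode, the partial sums of $u$ and $w$ differ by at most 1.

**Step 3b: Individual limits.** Now $\gamma=2$. Put $b_k=\lceil N_k\rceil-a_k\ge0$, so that $g_k(w)\le b_k/2$. Call $k$ *tight* if $b_k=1$. Split the coordinates of each mode $k$ into three classes:

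1. the coordinates $(i,k^\circ)$;
2. the coordinates $(i,H)$ with $i$ inner for $H$;
3. the remaining coordinates.

Apply Lemma 8 with the same objective and first family as before. The second family consists of all initial segments, with respect to $i$, of each class. It also contains the union of class 1 over the tight modes and the union of class 2 over the tight modes. This family is laminar.

Each $f_k$ and each $h_k$ is then rounded to its floor or ceiling. The same holds for the sum of the $f_k$ over the tight modes, and for the sum of the $h_k$ over the tight modes.

If $b_k=0$, then $g_k(u)=0$. If $b_k\ge2$, then $g_k(u)<b_k/2+2\le b_k+1$, so $g_k(u)\le b_k$. A tight mode has $f_k(u),h_k(u)\in\{0,1\}$. Call it *overloaded* if $g_k(u)=2$ and *idle* if $g_k(u)=0$. Let $M$ be the number of tight modes. We remove overloads as follows.

- If $M\ge2$, the sum of $g_k(u)$ over the tight modes is less than $M/2+2\le M+1$, hence at most $M$. So there are at least as many idle modes as overloaded ones. For each overloaded $k$, change its one cell of type $k^\circ$ to type $l^\circ$, using distinct idle modes $l$. No value $h_k$ changes.
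- If $M=1$ and the tight mode $k$ is overloaded, take the one cell counted by $h_k(u)$. It has a stray type and is inner for a zone $H$ of mode $k$. Change its type to $H$.

Afterwards $g_k(u)\le b_k$ for all $k$, the sum $\sum_kg_k(u)$ has not increased, and (10) still applies. Thus we have (11) and

$$r(p_k)\le\lceil N_k\rceil\le\max\{r(y):y\text{ a sample of mode }k\}. \tag{12}$$

In the repair, each mode gains or loses at most one cell. With three classes per mode, the partial sums of $u$ and $w$ for each mode therefore differ by at most 4.

**Step 4: Return to the original horizon.** The repair changes only stray cells. Hence $p$ uses $k_-$ on the whole left padding and ends with $k_+$. Both $p_k$ and every sample of mode $k$ therefore satisfy

$$s(y)=2r(y)-\mathbf 1[k=k_-]-\mathbf 1[k=k_+].$$

Restoring the fixed part $[0,t_d]$ adds the same number of switches to $p_k$ and to each sample of mode $k$. Deleting the right padding removes no switch from a sample and adds none to $p_k$. So (11) and (5) give the total limit, and (12) gives the individual limits.

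The function $t\mapsto\int^t(p_k-x_k)$ vanishes up to $t_d$. It is monotone on each cell, because $p_k$ is constant and binary there. Thus (8), Step 3 and $\|x-q\|\le z$ yield

$$\|p-q\|\le\begin{cases}z+3D+\theta,&\gamma=1,\\ z+3D+4\theta,&\gamma=2.\end{cases} \tag{13}$$

On an equidistant grid, $p$ switches only at grid points and $\theta\le8\gamma z$. The two bounds are then at most $15z$ and $71z$.

**Step 5: Arbitrary grids.** Here (13) gives $\|p-q\|\le\kappa z+4\Delta$. Since $\theta\ge\Delta$, each grid interval is shared by at most two modes. Giving each shared interval entirely to one of its two modes only deletes entries from the sequence of modes, so it increases no switch count.

Process the intervals in the order $j=1,\dots,n$. Regard each shared interval among the first $j$ as an edge between its two modes. If these edges contain a cycle, possibly of two parallel edges, shift time around it until one interval is no longer shared. This preserves the total time of every mode on $[0,t_j]$.

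After step $j$ the edges form a forest. Thus at most $m-1$ of the first $j$ intervals can still change. At the end, give each remaining shared interval to either of its modes. The additional error at every $t_j$ is at most $(m-1)\Delta$, which proves the estimate.

Finally, there are polynomially many samples and zones, and there are $O(n)$ cells. The densities are piecewise constant and the keys are piecewise linear, each with polynomially many pieces. So the batches, and all later steps, can be computed in polynomial time. □

## 4 A limit for polynomial-time bounds

Scheduling with deadlines and changeovers has long been known to be hard [7]. The following reduction from 3-SAT, which is NP-complete [10], gives a gap in the CIAP objective.

**Theorem 9.** *Let $m$ be part of the input. At the root node, with all $\Delta_j=1$ and $q_{kj}\in\{0,\frac12,1\}$, it is NP-hard to distinguish $\mathrm{OPT}\le\frac12$ from $\mathrm{OPT}\ge1$. This holds with only the total limit, and also with only individual limits. Unless P = NP, no polynomial-time lower bound or approximation algorithm therefore guarantees a factor below 2.*

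*Proof.* Write $[k]$ for a column of $q$ with weight 1 on mode $k$, and $[kl]$ for a column with weight $\frac12$ on each of $k$ and $l$. We build $q$ from the blocks

$$\mathrm{open}(k,l)=[k][kl][l],\qquad \mathrm{swap}(k,l)=[k][k][l][l],\qquad \mathrm{test}(k,l)=[kl][kl].$$

A column $[*]$ of an additional mode is placed between consecutive blocks and at both ends. Every other mode occurs in exactly one open block, and all open blocks come first.

All errors $e_k=\int_0^{t_j}(p_k-q_k)$ are multiples of $\frac12$. Suppose that $\|p-q\|<1$, so that $|e_k|\le\frac12$ throughout. The error of mode $*$ is an integer and hence zero. Thus $p$ uses $*$ exactly on the separating columns. Between blocks, any other mode has error 0 before it is opened and error $\pm\frac12$ afterwards. We refer to the sign of this error as the *sign* of the mode.

We count the runs of all modes inside each block.

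- An open block must use both $k$ and $l$, so it has at least two runs. With exactly two, it leaves $k$ and $l$ with opposite signs. The words $kkl$ and $kll$ realize both possibilities.
- A swap block must also use both $k$ and $l$. With exactly two runs, it preserves $e_k+e_l$, so the two signs are kept or exchanged. The word $kkll$ keeps them. The words $kkkl$ and $klll$ exchange $(-,+)$ and $(+,-)$, respectively.
- A test block has at least one run. A single run cannot use a third mode, whose error would change by 2. It is therefore $kk$ or $ll$. This is possible exactly when $k$ and $l$ have opposite signs, and it exchanges them.

All listed words keep the errors within $\frac12$, and a block with the minimum number of runs affects no other mode. A *double test* consists of two consecutive copies of a test block. It attains its minimum of two runs precisely if the signs are opposite. In that case it restores them and uses each of the two modes in one run.

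Now take a formula with three literal occurrences per clause. Open a reference pair $(k_0,\bar k_0)$ and a pair $(k_i,\bar k_i)$ for each occurrence $i$. Call $i$ true if $k_i$ and $k_0$ have opposite signs after the open blocks.

For any two occurrences $i,i'$ of the same variable, append a double test. Apply it to $(k_i,\bar k_{i'})$ if the literals are equal, and to $(k_i,k_{i'})$ otherwise. These tests can all attain their minima exactly when the truth values are consistent.

Then, for each clause $(i,i',i'')$, append $\mathrm{swap}(k_i,k_{i''})$, $\mathrm{swap}(k_{i'},k_{i''})$ and a double test on $(k_{i''},k_0)$. The swaps can move any one of the three signs to $k_{i''}$, and they create no other sign. So these blocks can attain their minima exactly when one of the three occurrences is true. Different clauses use different occurrence modes, and the sign of $k_0$ is restored each time.

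Let $r^*$ be the sum of all block minima plus the number of separating columns, and set $\sigma=r^*-1$. A control with error below 1 obeys the total limit exactly when every block attains its minimum. Such a control exists exactly when the formula is satisfiable, and its error is then $\frac12$.

For individual limits, observe that when all blocks attain their minima, the number of switches of each mode is determined by the list of blocks. Take these numbers as the $\sigma_k$. They sum to $2\sigma$, so they imply the total limit, and the same equivalence holds. □

## 5 Conclusions

Without switching limits, the Lagrangian bound of the CIAP is a maximum ratio over sequences of sets of modes, at every node and for any number of modes. From three modes on, the number of multipliers that it requires is unbounded.

With switching limits, that bound gives no multiplicative guarantee. Excluding constant stretches that are incompatible with the target value gives a polynomial-time bound with a constant gap at forward nodes on equidistant grids. In this setting, assuming P ≠ NP, the best factor achievable in polynomial time lies between 2 and 15 for the total limit, and between 2 and 71 with individual limits.

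We have not determined the exact factors. The constant gap has not been extended to arbitrary fixings, and we have not tested the pruned bound numerically.
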